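# A Compact Minimal Description of Binary Reflected Gray Code Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a set of consecutive vectors of the $n$-bit binary reflected Gray code is known to have an exact recursive description. A description of polynomial size in the original variables was known for prefixes and suffixes of the code. We give one for every interval and determine exactly which of its inequalities define facets. For $n\ge2$, the largest number of facets of such a polytope is $\max\{\lfloor n(n+11)/5\rfloor-1,\,5n-9\}$, and the largest coefficient of a primitive facet normal is the Fibonacci number of index $\lceil n/2\rceil$. The description can be separated with $O(n)$ additions and comparisons.

Keywords: integer programming, 0/1-polytopes, facets, binary reflected Gray code

MSC: 90C10, 90C57, 52B12

## 1 Introduction

Bounds in the lexicographic order lead to very simple 0/1-polytopes. A one-sided bound is described by linearly many cover inequalities [8], and the facet-defining ones are known explicitly [6]. A two-sided bound is described by intersecting two one-sided polytopes [9, 7, 4]. In both cases, $O(n)$ inequalities with coefficients $0,\pm1$ suffice.

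Angulo [1] initiated the study of the corresponding polytopes for the Binary Reflected Gray Code (BRGC). If $i\in\{0,\dots,2^n-1\}$ has bits $i_1,\dots,i_n$, most significant first, its Gray vector is $g_n(i):=(i_1,\,i_1\oplus i_2,\dots,i_{n-1}\oplus i_n)$. The polytope of the Gray interval $[a,b]$ is

$$P_n[a,b]:=\operatorname{conv}\{g_n(i):a\le i\le b\}.$$

Angulo observed that the intersection property fails for this order. The main result of [1], Theorem 3.10, describes $P_n[a,b]$ by a recursion that lifts and adds inequalities of lower-dimensional intervals. The recursion comes with facet criteria for a single step, and with a separation algorithm whose number of states is bounded there by $O(n^3)$. Closed forms are obtained for $a=0$ and for $b=2^n-1$. No polynomial bound on the number of inequalities is given for general intervals, and [1, Section 6] asks for further intervals with compact descriptions and for a more explicit classification of the facets.

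We answer both questions for all intervals and determine the exact worst case. Facets are taken relative to the affine hull, and coordinates that are constant on the polytope are omitted from facet normals. We write $\mathrm{Fib}_0=0$, $\mathrm{Fib}_1=1$, $\mathrm{Fib}_2=1,\dots$ for the Fibonacci numbers.

**Theorem 1.1** (Main result). *Let $n\ge2$, and let $a,b$ range over $0\le a<b\le2^n-1$.*

1. *Every $P_n[a,b]$ is described by coordinate fixings, the cube bounds, and the $O(n^2)$ explicit inequalities (1)–(3) below. Its facets are listed without repetition in Theorem 3.6 and Proposition 3.7, in terms of the bits of $a$ and $b$.*
2. *The separation problem for $P_n[a,b]$ can be solved with $O(n)$ additions, subtractions and comparisons.*
3. *The maximum number of facets of $P_n[a,b]$ is $\max\{\lfloor n(n+11)/5\rfloor-1,\;5n-9\}$. The first term gives the maximum for $n\ge10$.*
4. *The maximum absolute value of an entry of a primitive integral facet normal of $P_n[a,b]$ is $\mathrm{Fib}_{\lceil n/2\rceil}$.*

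The proofs do not use the recursion of [1]. We view $P_n[a,b]$ as the convex hull of two lexicographic polytopes that lie in parallel hyperplanes and have different variables complemented. Each is decomposed into subcubes as in Gillmann and Kaibel [6]; see also [2]. The disjunctive formulation of Balas [3] then gives an extended formulation, and our task is to project it. Such a projection can be large: Conforti, Di Summa and Faenza [5, Theorem 15] construct two parallel $d$-polytopes with $d^2$ facets each whose convex hull has $d^{\Omega(d)}$ facets. Example 5.3 shows that even two complemented lexicographic polytopes can produce exponentially many facets. The quadratic bound therefore depends on the particular complementation pattern of the BRGC.

Section 2 encodes an interval by a word. Section 3 states the system and proves validity, exactness, and the facet classification. Section 4 treats separation, and Section 5 solves the two extremal problems. Section 6 contains closing remarks.

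## 2 Polyhedral properties

Fix $a<b$, with bits $a_j,b_j$, and put $P:=P_n[a,b]$, $g^a:=g_n(a)$, $g^b:=g_n(b)$.

### 2.1 Branches

Let $r$ be the first position with $a_r\ne b_r$. Let $S^a_j$ be the set of binary vectors that first differ from $g^a$ at position $j$, and define $S^b_j$ likewise.

**Lemma 2.1** (Branch decomposition). *The vertices of $P$ are $g^a$, $g^b$, the points of $S^a_j$ for $j>r$ with $a_j=0$, and the points of $S^b_j$ for $j>r$ with $b_j=1$.*

*Proof.* Every $i\in[a,b]$ shares its first $r-1$ bits with $a$ and $b$. An integer $i$ with these bits and with $i_r=0$ is smaller than $b$. It is larger than $a$ exactly when its bits first differ from those of $a$ at a position $j>r$ with $a_j=0$. The case $i_r=1$ is analogous. Finally, two Gray vectors first differ at the same position as the corresponding binary expansions. $\square$

With the convention that the bits before the first position are zero,

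$$g^a_j\oplus g^b_j=(a_{j-1}\oplus b_{j-1})\oplus(a_j\oplus b_j).$$

Let $\ell\ge0$ be maximal with $(a_j,b_j)=(1,0)$ for $r<j\le r+\ell$. By this identity and Lemma 2.1, $x_j=g^a_j$ holds on $P$ for $j<r$ and for $r<j\le r+\ell$. These are the coordinate fixings of Theorem 1.1; compare [1, Proposition 2.5]. We delete these positions and renumber the others $0,1,\dots,m$, so that $r$ becomes $0$. If $m=0$, then $P=[0,1]$. We assume $m\ge1$ from now on.

### 2.2 The word of an interval

Put $A:=\{j\ge1:a_j=0\}$ and $B:=\{j\ge1:b_j=1\}$. The subcubes $S^a_j$, $j\in A$, and $S^b_j$, $j\in B$, are the *branches*. *Side $a$* consists of $g^a$ and the branches $S^a_j$, and *side $b$* consists of the other vertices.

Each position $j\in\{1,\dots,m\}$ receives a letter $\omega_j$:

| $(a_j,b_j)$ | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $j$ lies in | $A$ only | $B$ only | both | neither |
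| letter | $\mathsf L$ | $\mathsf R$ | $\mathsf F$ | $\mathsf N$ |

We add a star to the letter if $g^a_j\ne g^b_j$, and we regard starred and unstarred letters as different.

A *run* is a maximal set of consecutive positions with $a_j=b_j$. By the identity above, a run starts with $\mathsf L^*$ or $\mathsf R^*$ and continues with letters $\mathsf L,\mathsf R$. The position following a run carries $\mathsf F^*$ or $\mathsf N^*$, and all other positions carry $\mathsf F$ or $\mathsf N$. The choice of $\ell$ gives $\omega_1\in\{\mathsf F,\mathsf L^*,\mathsf R^*\}$. Every word obeying these rules occurs for every $n\ge m+1$, as one sees by padding the endpoints with leading zeros.

Let $u_j(x):=x_j$ if $g^a_j=0$ and $u_j(x):=1-x_j$ otherwise. Define $v_j$ from $g^b$ in the same way. Then $u_j=v_j$ at unstarred positions $j\ge1$, while $u_j+v_j=1$ at starred positions and at $j=0$. We abbreviate

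$$U[t,k):=\sum_{j\in A,\ t\le j<k}u_j,\qquad V[t,k):=\sum_{j\in B,\ t\le j<k}v_j .$$

Throughout, $k$ ranges over $\{1,\dots,m\}$. *Symmetry* refers to the simultaneous exchange of $a,A,u,\mathsf L$ with $b,B,v,\mathsf R$.

The next lemma is the description of a one-sided lexicographic polytope [8, 6] in our notation. The proof follows that of [6, Theorem 1].

**Lemma 2.2** (One side). *The convex hull of side $a$ is $\{x\in[0,1]^{m+1}:u_0=0,\ u_k\le U[1,k)\text{ for all }k\notin A\}$. The symmetric statement holds for side $b$.*

*Proof.* The binary solutions are the points of side $a$. In the variables $u_j$, each column indexed by $A$ has consecutive equal nonzero entries $\pm1$, and the other columns are unit vectors. Hence the matrix is totally unimodular. $\square$

A position $j$ is a *pivot* of a face if two vertices of the face first differ at $j$. A face with $d$ pivots has dimension at least $d$. The points $g^a,g^b$ and a branch at position $1$ show that every position is a pivot of $P$. Thus $P$ is full-dimensional in $\mathbb R^{m+1}$.

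## 3 A compact description

### 3.1 The system

Let $f$ be the first position with letter $\mathsf F^*$, and let $f:=m+1$ if there is none. Note that $f\ge2$. Put $\bar k:=\min\{k,f\}$.

We define affine functions $\alpha_t,\beta_t,\gamma_t$ for $1\le t\le f$ in one pass over the word, starting from $\alpha_1=\beta_1=\gamma_1=0$. Symmetry exchanges $\alpha$ and $\beta$.

| $\omega_t$ | $\alpha_{t+1}$ | $\beta_{t+1}$ | $\gamma_{t+1}$ |
|---|---|---|---|
| $\mathsf N,\mathsf N^*$ | $\alpha_t$ | $\beta_t$ | $\gamma_t$ |
| $\mathsf F$ | $\alpha_t+u_t$ | $\beta_t+u_t$ | $\gamma_t+u_t$ |
| $\mathsf L$ | $\alpha_t+u_t$ | $\beta_t$ | $\gamma_t+u_t$ |
| $\mathsf R$ | $\alpha_t$ | $\beta_t+v_t$ | $\gamma_t+v_t$ |
| $\mathsf L^*$ | $\gamma_t+u_t-u_0$ | $\beta_t$ | $\alpha_{t+1}+\beta_{t+1}$ |
| $\mathsf R^*$ | $\alpha_t$ | $\gamma_t+v_t-v_0$ | $\alpha_{t+1}+\beta_{t+1}$ |

The *rows* of our system are

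$$C^a_{k,t}:=u_0+\alpha_t+U[t,k)-u_k\ge0\qquad(k\notin A,\ 1\le t\le\bar k),\tag{1}$$

$$C^b_{k,t}:=v_0+\beta_t+V[t,k)-v_k\ge0\qquad(k\notin B,\ 1\le t\le\bar k),\tag{2}$$

$$E_k:=\gamma_k-u_k\ge0\qquad(\omega_k=\mathsf N,\ k<f).\tag{3}$$

The placement of the stars enters the exactness proof only through the following identity.

**Lemma 3.1** (Additivity). *For $t\le f$, the function $\alpha_t+\beta_t-\gamma_t$ is the sum of $u_j$ over the positions $j<t$ such that $\omega_j=\mathsf F$ and no run starts strictly between $j$ and $t$. In particular, $\gamma_t=\alpha_t+\beta_t$ if $\omega_t\in\{\mathsf L,\mathsf R,\mathsf N^*,\mathsf F^*\}$.*

*Proof.* A letter $\mathsf F$ at $j$ adds $u_j$ to $\alpha+\beta-\gamma$. The letters $\mathsf L^*,\mathsf R^*$ reset it to zero, and the other letters preserve it. For the four letters in the last assertion, position $t-1$ lies in a run, so the sum is empty. $\square$

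### 3.2 Coefficients and validity

Put $d_j:=u_j-u_0$ if $\omega_j=\mathsf L^*$, $d_j:=v_j-v_0$ if $\omega_j=\mathsf R^*$, and $d_j:=u_j$ otherwise. Given $t\le f$ and an initial pair $(\delta,\varepsilon)\in\{(1,0),(0,1),(1,1)\}$, define, for $j=t-1,t-2,\dots$,

$$\delta_j:=\delta+\!\!\sum_{j<i<t,\ \omega_i=\mathsf R^*}\!\!c_i,\qquad
\varepsilon_j:=\varepsilon+\!\!\sum_{j<i<t,\ \omega_i=\mathsf L^*}\!\!c_i,\qquad
c_j:=\begin{cases}\delta_j,&j\in A\setminus B,\\ \varepsilon_j,&j\in B\setminus A,\\ \max\{\delta_j,\varepsilon_j\},&j\in A\cap B,\\ 0,&j\notin A\cup B.\end{cases}\tag{4}$$

The numbers $\delta_j,\varepsilon_j$ are defined down to $j=0$, and $c_j$ down to $j=1$.

**Lemma 3.2** (Coefficients). *For the three initial pairs, $\sum_{1\le j<t}c_jd_j$ equals $\alpha_t$, $\beta_t$ and $\gamma_t$, respectively.*

*Proof.* Write $p^+:=\max\{p,0\}$ and $H_j(p,q):=(p-q)^+\alpha_j+(q-p)^+\beta_j+\min\{p,q\}\gamma_j$. We claim that

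$$H_{j+1}(\delta_j,\varepsilon_j)=H_j(\delta_{j-1},\varepsilon_{j-1})+c_jd_j\qquad(1\le j<t).$$

If no run starts at $j$, the two pairs coincide and the claim is read off the table. If $\omega_j=\mathsf L^*$, the left side is

$$\delta_j\alpha_{j+1}+\varepsilon_j\beta_{j+1}=\delta_j\gamma_j+\varepsilon_j\beta_j+\delta_jd_j=H_j(\delta_j,\delta_j+\varepsilon_j)+c_jd_j .$$

The case $\mathsf R^*$ is symmetric. Summing over $j$ and using $H_1=0$ proves the lemma. $\square$

In particular, $\alpha_t,\beta_t,\gamma_t$ vanish at $g^a$ and at $g^b$.

By symmetry, it suffices to study the rows (1) and (3). Associate with $C^a_{k,t}$ the initial pair $(1,0)$, and with $E_k$ the initial pair $(1,1)$ and $t:=k$. Both rows then take the form

$$C=\sum_{1\le j<t}c_jd_j+\tau-\delta v_0-\varepsilon u_0,\qquad \tau:=U[t,k)+1-u_k .\tag{5}$$

The function $\tau$ depends only on the positions from $t$ on, and its minimum over the cube is $0$.

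**Proposition 3.3** (Validity and branch minima). *Every row is valid for $P$. A row $C$ as in (5) is tight at $g^a$, and for $j<t$,*

$$\min_{S^a_j}C=c_j-\delta_j\quad(j\in A),\qquad \min_{S^b_j}C=c_j-\varepsilon_j\quad(j\in B).\tag{6}$$

*Proof.* On side $a$ we have $u_0=0$ and $v_0=1$. There $d_i=-u_i$ if $\omega_i=\mathsf R^*$, and $d_i=u_i$ otherwise. On $S^a_j$ we have $u_i=0$ for $i<j$ and $u_j=1$, while all later coordinates are free. This gives the first formula. On side $b$ we have $d_i=-v_i$ if $\omega_i=\mathsf L^*$, and $d_i=v_i$ at the other positions with $c_i\neq0$. This gives the second formula. Both minima are nonnegative by (4).

Every vertex not covered by (6) agrees with $g^a$ or with $g^b$ before position $t$. In the first case $C=U[1,k)-u_k$, which is nonnegative by Lemma 2.2 and zero at $g^a$. In the second case $C=\tau-\varepsilon$. This is nonnegative for (1), where $\varepsilon=0$. For (3), the condition $k\notin B$ forces $u_k=v_k=0$, so $C=0$. $\square$

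### 3.3 Exactness

Fix $x\in[0,1]^{m+1}$ and evaluate all functions at $x$. Put $\lambda:=v_0$ and $\mu:=u_0$, so that $\lambda+\mu=1$. We build a solution of Balas' formulation one position at a time.

A *split* of position $j$ is a pair $(\xi_j,\eta_j)\in[0,\lambda]\times[0,\mu]$ such that

$$\xi_j+\eta_j=u_j\ \text{ if $j$ is unstarred},\qquad \xi_j-\eta_j=u_j-\mu=\lambda-v_j\ \text{ if $j$ is starred}.$$

In both cases, every $\xi_j\in[(u_j-\mu)^+,\min\{u_j,\lambda\}]$ extends to a split. Given splits of the positions before $k$, let

$$X_k:=\sum_{j\in A,\,j<k}\xi_j,\qquad Y_k:=\sum_{j\in B,\,j<k}\eta_j .$$

A *$t$-split* consists of splits of the positions $k=1,\dots,t-1$ such that $\xi_k\le X_k$ whenever $k\notin A$, and $\eta_k\le Y_k$ whenever $k\notin B$. It *reaches* $(X,Y)$ if $X_t\ge X$ and $Y_t\ge Y$.

An $(m+1)$-split certifies $x\in P$. Indeed, define $y$ by $u_0(y)=0$, $u_j(y)=\xi_j/\lambda$, and $y'$ by $v_0(y')=0$, $v_j(y')=\eta_j/\mu$. Then $y,y'\in P$ by Lemma 2.2, and $x=\lambda y+\mu y'$. A term of weight zero is omitted.

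**Lemma 3.4** (Completion). *Suppose that a $t$-split satisfies $Y_t\ge\mu$, and that $X_t+U[t,k)\ge u_k-\mu$ for all $k\ge t$ with $k\notin A$. Then $x\in P$. The second hypothesis holds automatically if $X_t\ge\lambda$.*

*Proof.* For $j\ge t$, take $\xi_j:=\min\{u_j,\lambda\}$ if $j\in A$, and $\xi_j:=(u_j-\mu)^+$ otherwise. For $k\ge t$ we have $\eta_k\le\mu\le Y_k$. Moreover $\lambda=1-\mu\ge u_k-\mu$, which proves the last assertion. It also gives $X_k\ge\min\{\lambda,X_t+U[t,k)\}\ge\xi_k$ for $k\ge t$ with $k\notin A$. We have obtained an $(m+1)$-split. $\square$

**Theorem 3.5** (Compact description). *$P$ is the set of points of $[0,1]^{m+1}$ that satisfy (1)–(3).*

*Proof.* One inclusion is Proposition 3.3. For the other, suppose that $x\in[0,1]^{m+1}$ satisfies all rows but $x\notin P$.

Put $\hat\alpha_t:=\min\{\alpha_t,\lambda\}$ and $\hat\beta_t:=\min\{\beta_t,\mu\}$. Call $(X,Y)\in\mathbb R^2$ *$t$-admissible* if $X\le\hat\alpha_t$, $Y\le\hat\beta_t$ and $X+Y\le\gamma_t$. We prove by induction on $t=1,\dots,f$ that

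- (I) $0\le\alpha_t,\beta_t\le\gamma_t\le\alpha_t+\beta_t$;
- (II) every $t$-admissible pair is reached by a $t$-split.

Both statements are clear for $t=1$. Assume them for some $t<f$. The rows $C^a_{t,t}$ and $C^b_{t,t}$ give

$$(u_t-\mu)^+\le\hat\alpha_t\ \text{ if }t\notin A,\qquad (v_t-\lambda)^+\le\hat\beta_t\ \text{ if }t\notin B.\tag{7}$$

Statement (I) for $t+1$ is immediate from the table unless a run starts at $t$. If $\omega_t=\mathsf L^*$, then (7) yields

$$\alpha_{t+1}\ge\beta_t+u_t-\mu=\beta_t-(v_t-\lambda)\ge0,\tag{8}$$

and (I) follows from $\gamma_{t+1}=\alpha_{t+1}+\beta_{t+1}$. The case $\mathsf R^*$ is symmetric. For (II) there are five cases up to symmetry.

*Case $\omega_t=\mathsf F$.* Let $(X,Y)$ be $(t+1)$-admissible. By (I), each of $X-\alpha_t$, $Y-\beta_t$ and their sum is at most $u_t$. Hence the numbers $(X-\alpha_t)^+\le\lambda$ and $(Y-\beta_t)^+\le\mu$ have sum at most $u_t$. Since $u_t\le\lambda+\mu$, they can be increased to a split $(\xi_t,\eta_t)$. The pair $(X-\xi_t,Y-\eta_t)$ is $t$-admissible. Append $(\xi_t,\eta_t)$ to a $t$-split reaching it.

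*Case $\omega_t=\mathsf N$.* The admissible pairs for $t$ and $t+1$ coincide. We may increase an admissible pair until $X+Y=\min\{\gamma_t,\hat\alpha_t+\hat\beta_t\}$. This number is at least $u_t$. Indeed, $\alpha_t+\beta_t\ge\gamma_t\ge u_t$ by (I) and (3), both $\alpha_t+\mu$ and $\lambda+\beta_t$ are at least $u_t$ by (7), and $\lambda+\mu=1$. A $t$-split reaching $(X,Y)$ therefore satisfies $\min\{X_t,\lambda\}+\min\{Y_t,\mu\}\ge u_t$. It extends by a split with $\xi_t\le X_t$ and $\eta_t\le Y_t$.

*Case $\omega_t=\mathsf N^*$.* By Lemma 3.1 and (II), some $t$-split reaches $(\hat\alpha_t,\hat\beta_t)$. By (7), it extends by the split $((u_t-\mu)^+,(v_t-\lambda)^+)$. The extension reaches $(\hat\alpha_{t+1},\hat\beta_{t+1})$, and hence every $(t+1)$-admissible pair.

*Case $\omega_t=\mathsf L$.* Again some $t$-split reaches $(\hat\alpha_t,\hat\beta_t)$. By (7), it extends by the split $(\min\{u_t,\lambda\},(v_t-\lambda)^+)$. The extension reaches $(\hat\alpha_{t+1},\hat\beta_{t+1})$.

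*Case $\omega_t=\mathsf L^*$.* Suppose first that $\beta_t\ge\mu$. Then some $t$-split reaches the admissible pair $(\min\{\alpha_t,\gamma_t-\mu,\lambda\},\mu)$. For $k>t$ with $k\notin A$, the rows $C^a_{k,t}$ and $C^a_{k,t+1}$ read

$$\alpha_t+U[t,k)\ge u_k-\mu,\qquad \gamma_t-\mu+U[t,k)\ge u_k-\mu .$$

Lemma 3.4 gives $x\in P$, a contradiction.

Hence $\beta_t<\mu$. By (I) and (II), some $t$-split reaches $(\min\{\gamma_t-\beta_t,\lambda\},\beta_t)$. Extend it by

$$\eta_t:=\min\{\beta_t,v_t\}\le Y_t,\qquad \xi_t:=\eta_t+u_t-\mu=\min\{\beta_t+u_t-\mu,\lambda\}.$$

This is a split by (8). The numbers $\gamma_t-\beta_t$ and $\beta_t+u_t-\mu$ are nonnegative with sum $\alpha_{t+1}$, so the extension reaches $(\hat\alpha_{t+1},\hat\beta_{t+1})$. This completes the induction.

If $f=m+1$, then (II) provides an $(m+1)$-split, a contradiction. Otherwise, by Lemma 3.1, some $f$-split reaches $(\hat\alpha_f,\hat\beta_f)$. Since $u_f+v_f=\lambda+\mu$, we may assume by symmetry that $u_f\le\lambda$. Append the split $(u_f,\mu)$. As $f\in A\cap B$, we get an $(f+1)$-split with $X_{f+1}\ge\hat\alpha_f+u_f$ and $Y_{f+1}\ge\mu$. The rows $C^a_{k,f}$ and Lemma 3.4 give $x\in P$, again a contradiction. $\square$

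### 3.4 Minimality

For $t\le f$, let $t'$ be the last position before $t$ with letter $\mathsf L^*$, and let $t':=1$ if there is none. We call $t$ *$a$-active* if there is a position $e\ge1$, called a *witness*, such that

- (A1) $t'<e<t$ and $\omega_e\in\{\mathsf R,\mathsf R^*\}$, or
- (A2) $e<t'$, $\omega_e=\mathsf F$, and all letters strictly between $e$ and $t'$ are $\mathsf N$.

The notion *$b$-active* is symmetric. The following rows, together with their symmetric counterparts $C^b_{k,t}$, are called *essential*:

1. all rows $E_k$;
2. the rows $C^a_{k,t}$ such that $\omega_t=\mathsf L^*$ and $t$ is $a$-active;
3. the rows $C^a_{k,\bar k}$, except in two cases: when $\omega_k=\mathsf N$, $k<f$ and $k$ is not $a$-active; and when $k=1$ and $\omega_2=\mathsf N^*$.

**Theorem 3.6** (Facet classification). *The essential rows define pairwise distinct facets of $P$. These are exactly the facets not defined by cube bounds.*

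*Proof.* We prove distinctness, discard the other rows, and then verify the facet property.

*Distinctness.* A row as in (5) takes the value $-1$ at $g^a$ with coordinate $k$ flipped. Hence no row is proportional to a cube bound. The last variable of a row with index $k$ is $x_k$, with coefficient $\pm1$, so positively proportional rows are equal and have the same $k$.

For fixed $k$, the value $C^a_{k,t}(g^b)=\tau(g^b)$ is nonincreasing in $t$ and drops at every $\mathsf L^*$. It therefore distinguishes the essential rows (1). Rows of different families share an index $k$ only if $\omega_k\in\{\mathsf N,\mathsf N^*\}$. For $\mathsf N^*$, the rows (1) and (2) have opposite signs at $x_k$. For $\mathsf N$, among $g^a$ and $g^b$, the rows (1) are tight only at $g^a$, the rows (2) only at $g^b$, and $E_k$ at both.

*The other rows.* Since $P$ is full-dimensional, a positive combination of two nonproportional valid inequalities does not define a facet. Put $\rho_t:=\gamma_t-\alpha_t$. For $t<\bar k$, the difference $C^a_{k,t+1}-C^a_{k,t}$ is $\rho_t-u_0$ if $\omega_t=\mathsf L^*$, and zero otherwise. So each row (1) equals one with $\omega_t=\mathsf L^*$ or $t=\bar k$. If $k=1$ and $\omega_2=\mathsf N^*$, then $\omega_1=\mathsf R^*$ and $C^a_{1,1}=C^a_{2,2}+C^b_{2,2}$, which is not a facet.

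It remains to discard $C^a_{k,t}$ when $t$ is not $a$-active and either $\omega_t=\mathsf L^*$, or $t=k<f$ and $\omega_k=\mathsf N$. In these two cases

$$C^+:=C^a_{k,t}+\rho_t-u_0$$

is the row $C^a_{k,t+1}$ or $E_k$, respectively. Note that the letters $\mathsf N,\mathsf N^*,\mathsf F,\mathsf L$ preserve $\rho$.

Suppose that an $\mathsf L^*$ precedes $t$. The failure of (A1) gives $\rho_t=\rho_{t'+1}=\beta_{t'}$. The failure of (A2) and Lemma 3.1 give $\beta_{t'}=\rho_{t'}$. Hence $C^a_{k,t}=\frac12(C^a_{k,t'}+C^+)$. These two rows differ at $g^b$, so they are not proportional.

Suppose that no $\mathsf L^*$ precedes $t$. The failure of (A1) gives $\rho_t=v_1-v_0$ if $\omega_1=\mathsf R^*$, and $\rho_t=0$ otherwise. Hence $C^a_{k,t}$ equals $C^++u_1$ or $C^++u_0$.

Thus none of these rows defines a facet. By Theorem 3.5, every facet comes from an essential row or a cube bound.

*The facet property.* Let $C$ be an essential row as in (5). We show that every position other than $k$ is a pivot of its face.

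If $k=1$, then $\omega_1=\mathsf R^*$ and $C=u_0-u_1$, which is tight at $g^a$ and $g^b$. If moreover $m\ge2$, then $2\in A\cup B$, and a whole branch at position $2$ is tight. This supplies all pivots.

Let $k\ge2$. Then $t\ge2$, since position $1$ is never active. We first find a position $e\le t$ and a tight vertex $y$ that agrees with $g^b$ before $e$, such that

$$e\ge2\text{ or }1\in A,\qquad\text{and for }e\le j<t:\quad c_j=\begin{cases}\delta_j,&j\in A,\\0,&j\notin A.\end{cases}\tag{9}$$

- If $C=E_k$, or if $t=k$ is starred, take $e:=k$ and $y:=g^b$.
- If $t=k$ and $\omega_k=\mathsf R$, take $e:=k$ and any $y\in S^b_k$.
- If $t=f<k$, take $e:=f$ and $y\in S^b_f$ with $\tau(y)=0$. Such a $y$ exists because $u_f=0$ on $S^b_f$.
- In all other cases $t$ is $a$-active. If (A1) holds, let $e$ be its witness. Then $\varepsilon_j=0$ for $e\le j<t$, which gives (9) and $c_e=\varepsilon_e$. If only (A2) holds, let $e$ be its witness. Then $[e,t)$ contains one $\mathsf L^*$ and no $\mathsf R$ or $\mathsf R^*$. Hence $\delta_j=1\ge\varepsilon_j$ on this range, which gives (9), and $c_e=\varepsilon_e=1$. In both situations (6) provides a tight $y\in S^b_e$.

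Position $0$ is a pivot because $g^a$ and $y$ are tight. For $j\in A\cup B$ with $j<e$, formulas (4) and (6) show that some branch at $j$ contains a tight vertex. It first differs at $j$ from $g^a$ or from $y$. For $j\in A$ with $e\le j<k$, the branch $S^a_j$ contains a tight vertex: use (9) and (6) if $j<t$, and flip coordinates $j$ and $k$ of $g^a$ if $j\ge t$. So all these positions are pivots.

By (9), they include position $1$, so some branch at position $1$ contains a tight vertex. Each remaining position $j\ne k$ satisfies $j\ge2$ and has coefficient zero in $C$. Flipping coordinate $j$ of that vertex shows that $j$ is a pivot. $\square$

**Proposition 3.7** (Cube bounds). *The following statements and their symmetric counterparts hold.*

1. *The bound $u_0\ge0$ defines a facet if and only if $1\in A$.*
2. *Let $1\in A$. Then $u_1\le1$ defines a facet. The bound $u_1\ge0$ defines a facet if and only if $\omega_1=\mathsf F$ and either $m=1$ or $2\in A\cup B$.*
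3. *For $j\ge2$ and $\theta\in\{0,1\}$, the face $x_j=\theta$ is a facet if and only if at least three of the following hold: (i) $1\in A$; (ii) $1\in B$; (iii) $g^a_j=\theta$ or $A\cap[2,j]\neq\emptyset$; (iv) $g^b_j=\theta$ or $B\cap[2,j]\neq\emptyset$.*

*Proof.* (1) If $1\in A$, then $g^a$ and $S^a_1$ give $m$ pivots. Otherwise the face also satisfies $u_1=0$.

(2) The face $u_1=1$ contains $S^a_1$ and a vertex of side $b$, so it has $m$ pivots. The face $u_1=0$ satisfies $u_0=0$ if $\omega_1=\mathsf L^*$, and $u_2=0$ if $\omega_1\omega_2=\mathsf{FN}$. Otherwise it contains $g^a$, $g^b$ and, if $m\ge2$, a branch at position $2$. These give $m$ pivots.

(3) A branch at position $1$ provides the face with all coordinate directions other than $0,1,j$. So the face is a facet exactly when its vertices take at least three values of $(x_0,x_1)$. By Lemma 2.1, the four conditions state that the four respective values occur. $\square$

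**Example 3.8.** The word of $P_5[3,24]$ is $\mathsf F\mathsf L^*\mathsf N^*\mathsf N$. In the coordinates $x_0,\dots,x_4$, its facets are given by the ten cube bounds and

$$x_0\le x_1+x_2,\qquad 1\le x_1+x_2+x_3,\qquad x_0+x_3\le1+x_1,$$

$$x_4\le x_1+x_2,\qquad x_0+x_4\le1+x_1,\qquad x_0+x_4\le2x_1+x_2 .$$

## 4 Separation for the compact description

The rows (1) with a common index $k$ can be handled by one running minimum.

**Theorem 4.1** (Separation). *Given the bits of $a,b$ and a point $\bar x\in\mathbb R^n$, one can certify $\bar x\in P_n[a,b]$, or return a valid inequality violated by $\bar x$, with $O(n)$ additions, subtractions and comparisons.*

*Proof.* Check the fixings and the cube bounds, and evaluate all $\alpha_t,\beta_t,\gamma_t$ at $\bar x$ from the table. This checks (3).

Let $M_k:=\min_{t\le\bar k}\,(\alpha_t+U[t,k))$. Then $M_1=0$. To obtain $M_{k+1}$ from $M_k$, add $u_k$ if $k\in A$, and then take the minimum with $\alpha_{k+1}$ if $k<f$. We store a minimizing $t$ along the way. For $k\notin A$, all rows $C^a_{k,t}$ hold if and only if $u_0+M_k\ge u_k$. The rows (2) are symmetric.

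If a violated row is found, one backward pass through (4) gives its coefficients. Otherwise $\bar x\in P$ by Theorem 3.5. $\square$

## 5 Size of the minimal description

### 5.1 The number of facets

**Theorem 5.1** (Maximum number of facets). *For $n\ge2$, the maximum number of facets of $P_n[a,b]$ over $0\le a<b\le 2^n-1$ is $\max\{\lfloor n(n+11)/5\rfloor-1,\;5n-9\}$.*

*Proof.* The expression increases with $n$, and a segment has two facets. For the upper bound we may therefore assume $n=m+1\ge2$. Let $\varphi$ be the number of facets of $P$. For integers $s\ge0$, put

$$G(s):=4m-1+\sum_{i=1}^s(m-2i-2)-\Big\lfloor\frac{(s+1)^2}4\Big\rfloor .$$

Expanding gives

$$\frac{n(n+11)}5-1-G(s)=\begin{cases}(n-5h-4)(n-5h-5)/5,&s=2h,\\ \big((n-5h-7)^2+1\big)/5,&s=2h+1.\end{cases}\tag{10}$$

Hence $G(s)\le\lfloor n(n+11)/5\rfloor-1$ for all $s$.

If the word has no run, then no position is active and only the rows $E_k$ are essential. In this case $\varphi\le3n-2\le n(n+11)/5-1$. We assume from now on that there is a run.

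*A counting inequality.* Call a position $t<f$ *marked* if it is an $a$-active $\mathsf L^*$ or a $b$-active $\mathsf R^*$. Let $t_1<\dots<t_s$ be the marked positions. Let $p$ and $q$ be the numbers of marked positions with letters $\mathsf L^*$ and $\mathsf R^*$, and let $p_k,q_k$ count those before $k$. Call $k<f$ *double* if $\omega_k=\mathsf N$ and $k$ is both $a$-active and $b$-active. Let $D$ be the number of double positions.

The number of essential rows with index $k$ is at most

$$\mathbf 1\{k\notin A\}(p_k+1)+\mathbf 1\{k\notin B\}(q_k+1)+\mathbf 1\{k\text{ is double}\}.\tag{11}$$

Let $z$ be the number of cube bounds that do not define facets, and put

$$\Pi:=\sum_{k\in A}(p_k+1)+\sum_{k\in B}(q_k+1).$$

Summing (11) and adding the $2m+2-z$ facet-defining bounds gives

$$\varphi\le4m+2+\sum_{i=1}^s(m-t_i)+D-\Pi-z.\tag{12}$$

The marked positions contribute $\binom{p+1}2+\binom{q+1}2$ to $\Pi$. This is at least $\lfloor(s+1)^2/4\rfloor$, with equality if $|p-q|\le1$.

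Position $1$ and the start of the first run are not marked. Together with $z$, they contribute at least $3$ to $\Pi+z$. Indeed, if $\omega_1=\mathsf F$, they contribute $2+1$. Otherwise they coincide and contribute $1$, while $z\ge2$ by Proposition 3.7. Let $\Pi'\ge0$ be the contribution to $\Pi$ of all remaining positions.

A marked or double position is preceded by at least three positions whose letter is not $\mathsf N$. These are position $1$, a position $j\ge2$ in a run (supplied by (A1) or (A2)), and the $\mathsf N^*$ following that run. Also, an $\mathsf N^*$ lies between any two marked positions.

*The upper bound.* If $s=0$, then $D\le(m-3)^+$, and (12) gives $\varphi\le\max\{G(0),5m-4\}$. Note that $5m-4=5n-9$.

Let $s\ge1$, and let $D'$ and $D''$ count the double positions before and after $t_s$. The observations above give $t_i\ge2i+2$ for all $i$, and $t_s\ge2s+2+D'$. Therefore

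$$\varphi\le4m-1+\sum_{i=1}^s(m-2i-2)-\binom{p+1}2-\binom{q+1}2+D''-\Pi'.\tag{13}$$

If $D''=0$, then $\varphi\le G(s)$. Otherwise assume by symmetry that $\omega_{t_s}=\mathsf L^*$. Take a double position $k>t_s$ and a witness $e$ for its $a$-activity. Then $e\in B$, and an $\mathsf N^*$ lies between $t_s$ and $k$.

- If $e>t_s$, then $e$ contributes at least $q+1$ to $\Pi'$, and $D''\le m-t_s-2$.
- If $e<t_s$, then $\omega_e=\mathsf F$ and only letters $\mathsf N$ lie between $e$ and $t_s$. A run precedes the marked position $t_s$, so $e\ne1$. Thus $e$ contributes at least $q+2$ to $\Pi'$, and $D''\le m-t_s-1$.

In both cases $D''-\Pi'\le(m-2s-4)-(q+1)$. Since $\binom{q+1}2+q+1=\binom{q+2}2$, inequality (13) gives $\varphi\le G(s+1)$. This proves the upper bound.

*Attainment.* For $2s+3\le m$, consider the word of length $m$

$$\mathsf F\;\;\mathsf L^*\mathsf N^*\;\;\mathsf R^*\mathsf N^*\;\;\mathsf L^*\mathsf N^*\cdots\;\;\mathsf N\cdots\mathsf N\tag{14}$$

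with $s+1$ alternating two-letter blocks. Its marked positions are $t_i=2i+2$ for $i=1,\dots,s$. Every $\mathsf N$ is active for at least one side, so (11) is exact. Moreover $z=0$ and $\Pi=3+\lfloor(s+1)^2/4\rfloor$. Hence $\varphi=G(s)+D$.

Let $n\ge4$. For $s=0$, every $\mathsf N$ is double, and $\varphi=5n-9$. Next put $h:=\lfloor(n-4)/5\rfloor$. Take $s:=2h$ if $n-5h\in\{4,5\}$, and $s:=2h+1$ if $n-5h\in\{6,7,8\}$. Then $2s+3\le m$ and the right side of (10) is less than $1$, so $G(s)=\lfloor n(n+11)/5\rfloor-1$.

For $n=2$ and $n=3$, the words $\mathsf F$ and $\mathsf F\mathsf L^*$ give the required $4$ and $7$ facets. $\square$

### 5.2 The size of the coefficients

**Theorem 5.2** (Maximum coefficient). *For $n\ge2$, the largest absolute value of an entry of a primitive integral facet normal of $P_n[a,b]$, over $0\le a<b\le2^n-1$, is $\mathrm{Fib}_{\lceil n/2\rceil}$.*

*Proof.* Every row is integral and has a coefficient $\pm1$, so its normal is primitive. Cube bounds and rows with $t=1$ have coefficients $0,\pm1$.

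Consider a row (5) with $t\ge2$. The coefficient of $x_0$ is $\pm(\delta_0-\varepsilon_0)$, that of $x_j$ is $\pm c_j$ for $1\le j<t$, and the others are $0,\pm1$. As $j$ decreases, the pair $(\delta_j,\varepsilon_j)$ changes only when the start of a run is passed, and then one entry is added to the other. Hence all coefficients, including that of $x_0$, have absolute value at most $\max\{\delta_1,\varepsilon_1\}$.

By induction, after $h$ such additions the sorted pair is componentwise at most $(\mathrm{Fib}_h,\mathrm{Fib}_{h+1})$ if it starts at $(1,0)$. It is at most $(\mathrm{Fib}_{h+1},\mathrm{Fib}_{h+2})$ if it starts at $(1,1)$.

Starts of runs are never adjacent. For (1), those affecting $(\delta_1,\varepsilon_1)$ lie in $[2,m-1]$, so $h\le\lfloor(m-1)/2\rfloor$. For (3), they lie in $[2,k-2]$, so $h\le\lfloor(m-2)/2\rfloor$. In both cases the coefficients are bounded by $\mathrm{Fib}_{\lfloor m/2\rfloor+1}\le\mathrm{Fib}_{\lceil n/2\rceil}$.

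For $n\ge3$, take a word of the form (14) with $h:=\lceil n/2\rceil-2$ blocks and one final $\mathsf N$. Then $m=2h+2\le n-1$. In the facet-defining row $E_m$ the additions alternate, so $c_1=\mathrm{Fib}_{h+2}$. For $n=2$, a cube bound attains $\mathrm{Fib}_1=1$. $\square$

Theorem 1.1 follows from Theorems 3.5, 3.6, 4.1, 5.1, 5.2 and Proposition 3.7.

### 5.3 The role of reflection

Branches and words can be defined for arbitrary sets $A,B$ and arbitrary binary points $g^a,g^b$ that differ at position $0$. The convex hull of each side is still a complemented lexicographic polytope, but the stars can now be placed freely. In this generality no polynomial bound holds.

**Example 5.3** (Exponentially many facets). Take the word $(\mathsf F\mathsf N^*\mathsf L^*)^h\,\mathsf N$, with $h\ge1$ and $m=3h+1$. It does not come from a Gray interval. For $\theta\in\{0,1\}^h$, put $p_h=q_h=1$, $p_{i-1}:=p_i+\theta_iq_i$ and $q_{i-1}:=p_i+q_i$. Consider

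$$C_\theta:=\sum_{i=1}^h\Big(q_{i-1}u_{3i-2}+\theta_iq_i(v_{3i-1}-v_0)+p_i(u_{3i}-u_0)\Big)-u_m .$$

This function vanishes at $g^a$ and $g^b$. As in Proposition 3.3, its minima over $S^a_{3i}$, $S^b_{3i-2}$ and $S^a_{3i-2}$ are $0$, $0$ and $(1-\theta_i)q_i$. So $C_\theta\ge0$ is valid, and the positions $0$, $3i-2$ and $3i$ are pivots of its face.

If $\theta_i=0$, then coordinate $3i-1$ of a tight vertex in $S^b_{3i-2}$ can be flipped, so $3i-1$ is a pivot. If $\theta_i=1$, take tight vertices $y\in S^a_{3i-2}$ and $y'\in S^b_{3i-2}$. They satisfy $u_{3i-1}(y)=1$ and $v_{3i-1}(y')=0$. Hence the direction $(y-g^a)-(y'-g^b)$ has its first nonzero entry at $3i-1$.

The face thus has $m$ independent directions and is a facet. The supports of the $C_\theta$ are distinct, so the polytope has at least $2^h$ facets in dimension $3h+2$.

## 6 Closing remarks

Every Gray interval has a minimal description with at most $n^2/5+O(n)$ inequalities, which can be read from the bits of its endpoints. Two-sided Gray intervals are nevertheless more complex than prefixes, suffixes and lexicographic intervals. They can require quadratically many inequalities, and they can require exponentially large coefficients.

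Unions of several Gray intervals arise in the approach to forbidden vertices [2] proposed in [1]. It would be interesting to know whether the convex hull of a fixed number of Gray intervals has polynomially many facets. Example 5.3 suggests that the answer depends on how the complementation patterns of different intervals can interact.
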